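# Optimal Estimation of Watermark Proportions from Counterfactual Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier who receives an edited piece of watermarked text would like to know what fraction of its tokens came from the large language model (LLM). Existing theory treats the text as a mixture of watermarked and unwatermarked positions. In that model the proportion is not identifiable for the green-red list watermark, and it is hard to estimate for the Gumbel-max watermark without a surrogate LLM. We show that both obstacles can be removed when the text is edited after generation. An edit leaves the watermark of the following tokens attached to a context that is no longer in the text, and the verifier can still evaluate the key there. Under random substitutions, this gives a root-$n$ estimator with finite-sample confidence intervals for every context-hashed watermark. It needs no knowledge of the LLM, only that the watermark is visible in the text. With $L$ guesses per token and an average watermark score of $s$, the minimax error is of order $\sqrt{L/n}/s$. For the green-red list our estimator attains the exact asymptotic constant. No method that evaluates the key only on the submitted text is uniformly consistent. We also treat edits that come in passages, edits that depend on the word, and insertions and deletions.

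## 1 Introduction

Watermarks let the holder of a secret key test whether a text came from an LLM [1, 2, 3]. Much LLM text is revised before anyone else reads it, so it is often more useful to know how much of a text is the model's. Li, Wen, He, Wu, Long and Su [4] made this a statistical problem. They model the pivotal statistic [5] at each position as a mixture of a null and a watermarked component, and estimate the mixing proportion.

Their work leaves three gaps. First, for the widely used green-red list watermark the proportion is not identifiable: a low count of green tokens may reflect heavy editing or a low-entropy prompt. Second, their optimal estimators for other watermarks need an accurate surrogate for the unknown model and prompt. Chai and Wang [6] have since shown that, in the mixture model, dropping the surrogate is costly. Third, the estimand counts intact hash windows, although the motivating question is about tokens.

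This paper closes all three gaps for text that is randomly edited after generation. The watermark of a token is computed from the $m$ tokens before it. If one of those is replaced, the usual detector evaluates the key at the wrong context and sees noise. But the verifier can put candidate tokens into the slot and evaluate the key at each resulting *counterfactual context*. Wrong candidates contribute centered noise, and the original token contributes the signal. The share of the signal that sits on the submitted token is then the probability that the token was kept. The unknown strength of the watermark cancels from this share.

### 1.1 Our Contributions

**Identifiability for all context-hashed watermarks**: We give an identity that identifies the token proportion without any model of the LLM (Lemma 3.2). Counterfactual contexts are necessary for this. The text and the full green lists at all its positions do not identify the proportion, even when every token has entropy bounded away from zero (Theorem 3.1).

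**An estimator that needs no surrogate**: The identity yields a root-$n$ estimator with a confidence interval that is valid for every LLM and prompt, including those with many deterministic tokens (Theorem 4.1).

**Matching lower bounds**: The estimator is minimax optimal among all functions of the text and the entire key. The rate is the same for binary and continuous watermarks, and for the green-red list we find the exact constant (Theorem 4.2).

**Structured edits**: If every position carries some signal, the proportion is consistently estimable under any strongly mixing edit pattern. It is root-$n$ estimable when each word has its own unknown edit probability below one half. We also cover insertions and deletions, with an explicit term for repeated text (Theorems 4.4–4.6).

### 1.2 Related Work

The mixture model of [4] comes from work on robust detection [7]. The closest later result is [6], which treats the Gumbel-max watermark on a vocabulary of size $V$, with unknown token probabilities at most $1-\Delta$. For small $\Delta$, the optimal rate from pivotal statistics is $n^{-\Theta(\sqrt\Delta)}$. From the whole pseudorandom vector at each position it is $(n\Delta^{V-1})^{-1/2}$. These models have one pseudorandom variable per position and no counterfactual contexts, so our results do not contradict them.

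Other work gives lower confidence bounds on the number of matching tokens [8], bounds the share of watermarked documents given a user-supplied retention floor [9], or localizes watermarked positions [10]. Both [8] and [9] observe that a replaced token need not have a null score, and our model allows for this. Edits can also be detected by redesigning the watermark [11, 12], whereas we leave it unchanged. To our knowledge, counterfactual contexts have not been used to estimate proportions.

The key plays a role like that of an instrument in missing-data problems [13], and our confidence interval follows Fieller's treatment of ratios [14]. The lower bounds use moment matching and the van Trees inequality [15].

## 2 Preliminaries

Let $\mathcal W$ be a vocabulary of size $V\ge2$, and let $m\ge1$ be the window size. The LLM writes a *draft* $x=x_{(1-m):n}$. Its first $m$ tokens serve only as context and are determined by a hidden, possibly random prompt $\omega$. For $t\in[n]$, the next-token prediction (NTP) distribution $P_t$ is an arbitrary function of $\omega$ and the earlier tokens.

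**Context-hashed watermarks.** The key assigns a pseudorandom variable $\zeta_t(c)$ to each position $t$ and context $c\in\mathcal W^m$. We call this collection the *key table*. The verifier can compute any entry. A decoder $Q$ draws
$$x_t\sim Q(\cdot\mid P_t,\zeta_t^\star),\qquad \zeta_t^\star=\zeta_t(x_{(t-m):(t-1)}).$$

**Assumption 2.1.** The entries $\zeta_t(c)$ are i.i.d. copies of a variable $\zeta$, independent of $\omega$.

This extends the perfect pseudorandomness assumption of [4] to all contexts. It is the random oracle model for a hash whose input includes the position. We assume it everywhere except in Section 4.4, where the hash sees only the context.

**Scores.** A *score* is a function $h(u,\zeta)$ with values in an interval of length one, such that $\mathbb E h(u,\zeta)=0$ for every token $u$. Any bounded pivotal statistic gives a score after centering and scaling. Put $\sigma^2=\max_u\operatorname{Var}h(u,\zeta)\le1/4$. Our upper bounds need nothing more. The lower bounds use the following condition.

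**Definition 2.2.** A watermark is *regular* if it outputs only tokens in the support of $P$, and the following holds for some $\kappa>0$. Whenever $P$ is uniform on two tokens, each is output with probability $1/2$ on average over $\zeta$, and the output has mean score $\kappa$.

The three watermarks below are regular.

| Watermark | $\zeta$ and decoder | $h(u,\zeta)$ | $\kappa$ |
|---|---|---|---|
| Green-red list [1] | Random set $G$ of size $\gamma V$; $Q(u)\propto P(u)e^{\delta\mathbf 1\{u\in G\}}$ | $\mathbf 1\{u\in G\}-\gamma$ | $\tanh(\delta/2)\gamma(1-\gamma)\frac V{V-1}$ |
| Gumbel-max [2] | I.i.d. uniforms $U_u$; maximize $U_u^{1/P(u)}$ | $U_u-\frac12$ | $\frac16$ |
| SynthID [3] | Fair bits for each token and layer; pairwise tournament | First-layer bit of $u$, minus $\frac12$ | $\frac18$ |

## 3 Proportion Estimation Methods

### 3.1 Target Estimand

An editor who does not know the key turns the draft into the *submitted text* $w$.

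**Model 1 (random substitutions).** The editor prepares alternatives $y_t\ne x_t$, which may depend in any way on the prompt, the whole draft and private randomness. The variables $\eta_t$ are i.i.d. $\mathrm{Ber}(\theta)$ and independent of everything else. The submitted token is $w_t=x_t$ if $\eta_t=1$, and $w_t=y_t$ otherwise.

Our estimand is the token proportion $\theta$. The proportion of intact pivotal statistics studied in [4] is $\varepsilon=\theta^{m+1}$, so an estimate of $\theta$ also estimates $\varepsilon$. An *instance* of the model consists of $\theta$, the LLM, the prompt and the rule for the alternatives. The verifier knows none of them.

### 3.2 Estimability

The *on-text data* are $w$ and the entries $\zeta_t(w_{(t-m):(t-1)})$ for $t\in[n]$. They determine all pivotal statistics and their order. One edit disturbs $m+1$ consecutive positions, so one might hope that this dependence reveals $\theta$. It does not.

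**Theorem 3.1.** Fix a regular watermark and $\theta_0\in(1/2,1)$. There are $d,c_0>0$, depending only on $m$ and $\theta_0$, with the following property. For every $n$ there are instances of Model 1, one for each $\theta\in[\theta_0-d,\theta_0+d]$, whose on-text data all have the same law. In these instances each submitted token has mean score at least $c_0\kappa$. For the green-red list, they can be chosen with $\max_uP_t(u)\le1-\Delta$ for all $t$, where $\Delta=\Delta(m,\delta)>0$.

Every on-text estimator therefore has worst-case mean absolute error at least $d$, however long the text. For other watermarks the construction uses some deterministic tokens, which [4] and [6] exclude.

**Identifiability from counterfactual contexts.** For $j\in[m]$ and $v\in\mathcal W$, let $c_t^{j,v}$ be the context $w_{(t-m):(t-1)}$ with $w_{t-j}$ replaced by $v$. The verifier chooses a *list* $\mathcal L_{t,j}$ of at most $L$ guesses for this slot. The list may be any function of $t$, $j$ and the tokens of $w_{(t-m):t}$ other than $w_{t-j}$. Define
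$$A_j=\sum_{t=1}^n\mathbf 1\{w_{t-j}\in\mathcal L_{t,j}\}\,h\big(w_t,\zeta_t(w_{(t-m):(t-1)})\big),\qquad B_j=\sum_{t=1}^n\sum_{v\in\mathcal L_{t,j}}h\big(w_t,\zeta_t(c_t^{j,v})\big).$$
Thus $B_j$ adds the scores of all guesses, and $A_j$ keeps the guesses that agree with the submitted token. If every list is $\mathcal W$, then $A_j$ is the usual detection statistic.

**Lemma 3.2.** In every instance of Model 1, $\mathbb EA_j=\theta\,\mathbb EB_j$.

So $\theta$ is identifiable whenever the usual detection statistic has nonzero mean.

### 3.3 Estimation Methods

Write $\operatorname{Ratio}(a,b)=a/\max\{a,b\}$ if $a>0$, and $\operatorname{Ratio}(a,b)=0$ otherwise. Our estimator is
$$\widehat\theta=\operatorname{Ratio}(A,B),\qquad A=\frac1m\sum_{j=1}^mA_j,\qquad B=\frac1m\sum_{j=1}^mB_j.\tag{1}$$
It uses at most $nmL$ hash evaluations. The lists can be the whole vocabulary, the most frequent tokens, or the top guesses of a fill-in model that sees the rest of the window. Poor guesses weaken the signal, but they do not affect Lemma 3.2.

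## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Accuracy under Random Substitutions

**Theorem 4.1.** Let $\Lambda=L/m+m+2$. The following hold for every watermark and every instance of Model 1.

(a) For $\rho\in(0,1)$, with probability at least $1-\rho$,
$$\max\{A,B\}\cdot|\widehat\theta-\theta|\le\sqrt{\tfrac12n\Lambda\log(2/\rho)}.$$

(b) For every $s>0$,
$$\Big(\mathbb E\big[(\widehat\theta-\theta)^2\mathbf 1\{A\ge ns\}\big]\Big)^{1/2}\le\frac{\theta}{s\sqrt n}\sqrt{\frac{\sigma^2\theta^2L}{m}+\frac{m+2}4}+\frac{\Lambda}{ns^2}.$$

Part (a) is a confidence interval, because $A$ and $B$ are observed. In part (b), the event $\{A\ge ns\}$ takes the place of an entropy assumption, and the verifier can check it.

For scale, take $\sigma^2=1/4$, $m=4$, $\theta=0.9$, $L=10$ and $s=0.1$. With $n=2.5\times10^5$, the size of the LLM experiments in [4], the bound in (b) is below $0.03$.

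### 4.2 Minimax Lower Bounds

Fix $m$ and an interval $\Theta=[\theta_-,\theta_+]\subset[0,1]$ with $\theta_+>\max\{\theta_-,1/2\}$. Let all lists equal a fixed set $\mathcal L$ of size $L\ge2$, for example $\mathcal L=\mathcal W$. Define
$$\mathcal R(n,L,s)=\inf_{\widetilde\theta}\ \sup\ \Big(\mathbb E\big[(\widetilde\theta-\theta)^2\mathbf 1\{A\ge ns\}\big]\Big)^{1/2}.$$
The infimum is over all measurable functions of the submitted text and the entire key table. The supremum is over all instances of Model 1 with $\theta\in\Theta$.

**Theorem 4.2.**

(a) For every regular watermark, all $n\ge n_0$ and all $0<s\le s_0$,
$$\mathcal R(n,L,s)\asymp\min\Big\{1,\ \frac1s\sqrt{\frac Ln}\Big\}.$$
Here $n_0$, $s_0$ and the implied constants depend only on $m$, $\Theta$ and $\kappa$.

(b) Consider the green-red list with fixed $\gamma\in(0,1)$ and $\delta>0$. If $s\to0$, $L\to\infty$ and $ns^2/L\to\infty$, then
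$$\mathcal R(n,L,s)=(1+o(1))\,\frac{\theta_+^2}{s}\sqrt{\frac{\gamma(1-\gamma)L}{mn}}.$$

The estimator (1) attains the rate in (a) and the constant in (b).

The usual sum test detects a watermark of mean score $s$ from about $1/s^2$ tokens. In the worst case, measuring the proportion to a fixed accuracy takes of order $L$ times as many. The order of this factor is the same for binary and continuous pivotal statistics.

### 4.3 Accuracy under Structured Edits

People rewrite whole passages, and they change some words more readily than others. We treat these two departures from Model 1 in turn.

**Model 2 (edits in passages).** This is Model 1, except that the $\eta_t$ may depend on one another. We require $\mathbb P(\eta_t=1)=\theta$ for all $t$. The strong mixing coefficient $\alpha(\ell)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $t$, $E\in\sigma(\eta_i:i\le t)$ and $F\in\sigma(\eta_i:i\ge t+\ell)$.

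**Model 3 (word-dependent edits).** Given the prompt, draft and key table, the tokens $w_t\sim K(x_t,\cdot)$ are independent. The stochastic matrix $K$ is unknown, and $K(v,v)\ge(1+\mu)/2$ for all $v$ and a known $\mu>0$. The estimand is $\theta=\sum_v\pi_vK(v,v)$, where $\pi$ is the row vector of token frequencies in $x_{(1-m):(n-m)}$.

An editor could now concentrate on places that carry no watermark, so we need a signal condition. Let $\mathcal H=\sigma(\omega,x,y)$ in Model 2 and $\mathcal H=\sigma(\omega,x)$ in Model 3.

**Assumption 4.3.** For some $b>0$ and all $t$, almost surely
$$\mathbb E[h(x_t,\zeta_t^\star)\mid\mathcal H]\ge b\quad\text{and}\quad\mathbb E[h(w_t,\zeta_t^\star)\mid\mathcal H]\ge b.$$

For the green-red list, the first inequality holds with $b=b(\gamma,\delta,\Delta)$ when $\max_uP_t(u)\le1-\Delta$ (Appendix A.5). The second then holds, with a smaller $b$, if replaced tokens have mean score zero, as in [4], and the retention probability is positive. It also holds for arbitrary replacements if the retention probability is close enough to one.

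**Following the watermark backward.** For Model 2 we use a guessed token as the next token to be scored. Fix $r\ge1$ and put $\ell=rm$. For $\ell\le t\le n$ and $z=z_{(t-\ell):(t-1)}\in\mathcal W^\ell$, set $z_t=w_t$ and
$$\Psi_t(z)=\prod_{i\in\{t,\,t-m,\,\dots,\,t-\ell+m\}}h\big(z_i,\zeta_i(z_{(i-m):(i-1)})\big).$$
Define
$$A^{(r)}=\sum_{t,z}\Psi_t(z)\mathbf 1\{z_{t-\ell}=w_{t-\ell}\},\qquad B^{(r)}=\sum_{t,z}\Psi_t(z),\qquad\widehat\theta_r=\operatorname{Ratio}(A^{(r)},B^{(r)}).$$

**Theorem 4.4.** Under Model 2 and Assumption 4.3, if $\ell\le n/2$, then
$$\mathbb E|\widehat\theta_r-\theta|\le C\bigg(\frac{\sqrt{\alpha(\ell)}}b+\frac{V^\ell}{b^r}\sqrt{\frac\ell n}\bigg)$$
for a universal constant $C$. In particular, the choice $r=\lceil\sqrt{\log n}\rceil$ is consistent for every edit process with $\alpha(\ell)\to0$, uniformly over LLMs that satisfy Assumption 4.3.

This covers every stationary aperiodic alternating renewal process of kept and rewritten passages. The distributions of the passage lengths need not be known.

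**Estimating the editor.** For Model 3, put
$$B(v,u)=\sum_{t=1}^n\mathbf 1\{w_{t-m}=u\}\,h\big(w_t,\zeta_t(c_t^{m,v})\big).$$
For each $v$, choose $\widehat S_v\ge0$ and a probability vector $\widehat K(v,\cdot)$ with $\widehat K(v,v)\ge(1+\mu)/2$ to minimize $\|B(v,\cdot)-\widehat S_v\widehat K(v,\cdot)\|_1$. Let $\widehat\pi$ be the token frequencies in $w_{(1-m):(n-m)}$. Writing $\operatorname{diag}$ for the column vector of diagonal entries, set $\widehat\theta_K=\widehat\pi\widehat K^{-1}\operatorname{diag}\widehat K$.

**Theorem 4.5.** Under Model 3 and Assumption 4.3,
$$\mathbb E|\widehat\theta_K-\theta|\le \frac{CV^{3/2}}{b\mu\sqrt n},$$
where $C$ depends only on $m$.

### 4.4 Insertions, Deletions and Repeated Contexts

Hashes used in practice usually omit the position. This lets the watermark survive insertions and deletions, but repeated text then reuses entries of the table.

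**Model 4.** Let $m\ge2$ and $\zeta_t(c)=\zeta(c)$, where the $\zeta(c)$ are i.i.d. and independent of $\omega$. The editor moves through the draft from right to left until it is exhausted. Each step copies the next draft token with probability $\theta>0$, independently of the prompt, draft, table and earlier steps. Otherwise the step is a substitution, insertion or deletion, chosen in any way from the prompt, the draft, the earlier steps and private randomness.

Without deletions, $\theta$ is the rate of LLM tokens in the submitted text. With only deletions, it is the rate at which draft tokens survive.

We use $A_m$ and $B_m$, summed over all submitted tokens that have $m$ predecessors, with lists that depend only on $w_{(t-m+1):t}$. Call $w_{(t-m+1):(t-1)}$ the *stem* of $t$. Let $N$ count the ordered pairs $(t,t')$ with equal stems, including those with $t=t'$.

A *probe* is a pair $(t,v)$ with $v\in\mathcal L_{t,m}$. It is *genuine* if, for some $i\in[n]$, its stem was produced by consecutive copy steps from $x_{(i-m+1):(i-1)}$ and $v=x_{i-m}$. Let $R$ count the accidental matches, which are of two kinds:

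1. probes that are not genuine, but whose context $c_t^{m,v}$ is one of the draft's contexts;
2. genuine probes with $w_{t-m}=v$ for which the step after the stem was not a copy.

**Theorem 4.6.** Under Model 4, for every watermark and LLM, with probability at least $1-\rho$,
$$\max\{A_m,B_m\}\cdot|\operatorname{Ratio}(A_m,B_m)-\theta|\le(\sqrt n+\sqrt{LN})\sqrt{\tfrac12\log(4/\rho)}+R+1.$$

The rate of Theorem 4.1 thus persists when $N=O(n)$ and $R=O(\sqrt{nL})$. The verifier can reduce $R$ by giving common stems an empty list.

## 5 Discussion

For randomly edited text, the non-identifiability of the green-red list proportion comes from evaluating the key only on the submitted text. With counterfactual contexts, every regular watermark has the same minimax rate and no surrogate is needed. The hash window, usually seen as a source of fragility, is what makes this possible.

The results have limits. They concern edits made after generation. If a person writes first and the LLM continues, the hash sees the human tokens and no counterfactual signal arises, so the conclusions of [4, 6] apply. The lower bounds use Assumption 2.1, and they show that short texts cannot be measured accurately in the worst case. We have run no experiments, and $R$ may be large for repetitive text. We do not claim that the rates in Theorems 4.4 and 4.5 are optimal. Finding the optimal rates there, combining Models 2–4, and removing the term $R$ remain open.

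## Appendix A. Proofs

**Notation.** *Row* $t$ of the key table is $\zeta_t(\cdot)$. An entry is *used* if it is one of the $\zeta_t^\star$. A variable $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{uX}\le e^{u^2v/2}$ for all real $u$. By Hoeffding's lemma [16], a centered variable with values in an interval of length $a$ is $a^2/4$-sub-Gaussian.

### A.1 Two Basic Lemmas

**Lemma A.1.** Given $(\omega,x)$, the entries of the key table are independent, and each unused entry has the law of $\zeta$. Conditioning also on the editor's choices does not change this law.

*Proof.* Given $\omega$ and the table, the draft $x$ has probability $\prod_tQ(x_t\mid P_t,\zeta_t^\star)$. For fixed $(\omega,x)$, this likelihood is a product of functions of single used entries. Bayes' rule gives the first claim, in Model 4 as well. The second holds because the editor's choices are independent of the table given $(\omega,x)$. ∎

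**Lemma A.2.** For real $a,b$ and $\theta\in[0,1]$, we have $\max\{a,b\}\,|\operatorname{Ratio}(a,b)-\theta|\le|a-\theta b|$.

*Proof.* If $0<a\le b$, the two sides are equal. If $a>\max\{0,b\}$, the left side is $(1-\theta)a\le a-\theta b$. If $a\le0<b$, it is $\theta b\le\theta b-a$. In the remaining case it is nonpositive. ∎

### A.2 Proof of Lemma 3.2 and Theorem 4.1

We have
$$A_j-\theta B_j=\sum_t\sum_{v\in\mathcal L_{t,j}}\big(\mathbf 1\{v=w_{t-j}\}-\theta\big)\,h\big(w_t,\zeta_t(c_t^{j,v})\big).$$
Terms with an unused entry are centered, by Lemma A.1. The entry is used exactly when $v=x_{t-j}$ and the rest of the context is unedited. So the used entry of row $t$ contributes
$$\Gamma_{t,j}=(\eta_{t-j}-\theta)\,\mathbf 1\{x_{t-j}\in\mathcal L_{t,j}\}\,h(w_t,\zeta_t^\star)\prod_{i\in[m]\setminus\{j\}}\eta_{t-i}.$$
Fix $(\omega,x,y)$ and the table. Only the first factor involves $\eta_{t-j}$, so $\Gamma_{t,j}$ is conditionally centered. This proves Lemma 3.2.

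Write $M=A-\theta B=M'+M''$, where $M'$ collects the unused entries, $M''=\sum_t\Gamma_t$, and $\Gamma_t=m^{-1}\sum_j\Gamma_{t,j}$.

*Unused entries.* In row $t$, the submitted context has a coefficient in $[0,1]$. At most $mL$ other contexts appear, each with coefficient $-\theta/m$. The squared coefficients therefore sum to at most $1+\theta^2L/m$. Condition on $(\omega,x,y,\eta)$ and the used entries, which determine $M''$. By Lemma A.1, $M'$ is then centered, has variance at most $n\sigma^2(1+\theta^2L/m)$, and is $n(1+L/m)/4$-sub-Gaussian.

*Used entries.* Each $\Gamma_t$ is a score times a number in $[-\theta,1-\theta]$. A product of numbers from two unit intervals that contain zero ranges over an interval of length at most one. Given $(\omega,x,y)$ and the table, $\Gamma_t$ is centered and depends only on $\eta_{(t-m):t}$. So the terms in each residue class modulo $m+1$ are conditionally independent. Hölder's inequality across the classes shows that $M''$ is $(m+1)n/4$-sub-Gaussian.

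Combining the two parts gives
$$\mathbb P(|M|\ge u)\le2e^{-2u^2/(n\Lambda)},\qquad\mathbb EM^2\le n\Big(\frac{\sigma^2\theta^2L}m+\frac{m+2}4\Big),\qquad\mathbb EM^4\le(n\Lambda)^2,$$
where the last bound comes from integrating the first. The tail bound and Lemma A.2 give (a).

For (b), put $Z=|M|/(ns)$. On $\{A\ge ns\}$ we have $1/\max\{A,B\}=\widehat\theta/A$, so Lemma A.2 gives $|\widehat\theta-\theta|\le\widehat\theta Z\le Z$. Hence $\widehat\theta\le\theta+Z$ and $|\widehat\theta-\theta|\le\theta Z+Z^2$. Minkowski's inequality and the two moment bounds finish the proof. ∎

### A.3 Proof of Theorem 3.1

**The pair construction.** Both lower bounds use the following instances. Fix a set $\mathcal L$ of $L\ge2$ tokens and random *strengths* $\beta_1,\dots,\beta_n\in[0,1]$. Given the strengths, the hidden prompt specifies independent distributions $P_t$. With probability $\beta_t$, $P_t$ is uniform on a uniformly random pair from $\mathcal L$. Otherwise it is a point mass at a uniform token of $\mathcal L$. The first $m$ tokens are i.i.d. uniform on $\mathcal L$, and the $y_t$ are independent and uniform on $\mathcal L\setminus\{x_t\}$.

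Let $P^{u,v}$ be uniform on $\{u,v\}$, and put
$$D(u,\zeta)=\frac1{L-1}\sum_{v\in\mathcal L\setminus\{u\}}\big(2Q(u\mid P^{u,v},\zeta)-1\big).$$
Given the strengths, the table and the earlier tokens, $x_t=u$ with probability $(1+\beta_tD(u,\zeta_t^\star))/L$. Regularity gives
$$|D|\le1,\qquad\mathbb ED(u,\zeta)=0,\qquad\sum_{u\in\mathcal L}D(u,\zeta)=0,\qquad\frac1L\sum_{u\in\mathcal L}\mathbb E[D(u,\zeta)h(u,\zeta)]=\kappa.\tag{2}$$

Integrating out the table shows that $x$ is i.i.d. uniform and independent of the strengths. So the pairs $(x_t,w_t)$ are i.i.d., $w_t$ is uniform, and
$$\mathbb P(x_t=v\mid w_t)=\lambda\mathbf 1\{v=w_t\}+\frac{1-\lambda}L,\qquad\lambda=\lambda(\theta)=\frac{L\theta-1}{L-1}\ge2\theta-1.\tag{3}$$
Given $x$, $w$ and the strengths, the table has density
$$\prod_{t=1}^n\Big(1+\beta_tD\big(x_t,\zeta_t(x_{(t-m):(t-1)})\big)\Big)\tag{4}$$
with respect to its original law.

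**The on-text law.** Let $\zeta_t^\circ$ be the on-text entry of row $t$. Integrating out the other entries replaces factor $t$ of (4) by one, unless $\eta_{t-1}\cdots\eta_{t-m}=1$. Next average over $x$ given $(w,\eta)$. By (2), this replaces $D(x_t,\cdot)$ by $\chi_tD(w_t,\cdot)$, where $\chi_t=\eta_t-(1-\eta_t)/(L-1)$. Since $\eta$ is independent of $w$, the density of the on-text entries given $w$ is
$$\sum_{S\subset[n]}\mathbb E\Big[\prod_{t\in S}\beta_t\chi_t\eta_{t-1}\cdots\eta_{t-m}\Big]\prod_{t\in S}D(w_t,\zeta_t^\circ).\tag{5}$$

**Matching the coefficients.** Take $\beta_t=\prod_{j=0}^m\xi_{t-j,j}$, where the vectors $(\xi_{i,0},\dots,\xi_{i,m})$ are i.i.d. on $\{1/2,1\}^{m+1}$. Put $S_i=\{0\le j\le m:i+j\in S\}$. The expectation in (5) equals
$$\prod_i\psi_\theta(S_i)\,\mathbb E\prod_{j\in S_i}\xi_{i,j},$$
where $\psi_\theta(\emptyset)=1$, $\psi_\theta(\{0\})=\lambda(\theta)$, and $\psi_\theta=\theta$ on all other sets. So (5) does not depend on $\theta$ if
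$$\mathbb E\prod_{j\in S'}\xi_{i,j}=\Big(\frac34\Big)^{|S'|}\frac{\psi_{\theta_0}(S')}{\psi_\theta(S')}\quad\text{for all }S'\subset\{0,\dots,m\}.\tag{6}$$

The map from signed measures on $\{1/2,1\}^{m+1}$ to these moments is a linear bijection. At $\theta=\theta_0$, the solution of (6) is the uniform law, which gives every point positive mass. The solution is therefore a probability measure for $|\theta-\theta_0|\le d$, with $d>0$ small. We can choose $d$ independently of $L$, because $\lambda$ is $2$-Lipschitz and $\lambda(\theta_0)\ge2\theta_0-1$. By (2) and (5), each submitted token has mean score $(3/4)^{m+1}\theta_0^m\lambda(\theta_0)\kappa$.

**The green-red list.** Write $g_u=\mathbf 1\{u\in G\}$, and let $\bar g_{-u}$ be the average of $g_v$ over $\mathcal L\setminus\{u\}$. Suppose $P_t$ puts masses $(p,1-p)$ on a uniformly random ordered pair. Then $x_t=u$ with probability $(1+\tau(p)(g_u-\bar g_{-u}))/L$, where
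$$\tau(p)=\frac{pe^\delta}{pe^\delta+1-p}+\frac{(1-p)e^\delta}{(1-p)e^\delta+p}-1.$$
The function $\tau$ is continuous, with $\tau(0)=0$ and $\tau(1/2)=\tanh(\delta/2)$. In particular,
$$D(u,G)=\tanh(\delta/2)\,(g_u-\bar g_{-u}).\tag{7}$$
We may thus realize the strength $\beta_t$ by choosing $p\le1/2$ with $\tau(p)=\beta_t\tau(1/2)$, which leaves (3) and (4) unchanged. Since $\beta_t\ge2^{-m-1}$, we have $p\ge\Delta(m,\delta)>0$. ∎

### A.4 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1(b) and $|\widehat\theta-\theta|\le1$. For the lower bounds, we trade edits against short deterministic stretches of the draft.

**Step 1: A one-parameter family.** Fix $\theta_0\in(\max\{\theta_-,1/2\},\theta_+)$ and $\beta\in(0,1/2]$. Put $k=\lambda(\theta_0)$, and for $\theta\ge\theta_0$ put $a=k/\lambda(\theta)\in[k,1]$. Use the pair construction with $\beta_t=\beta e_te_{t-1}\cdots e_{t-m}$, where the $e_i$ are i.i.d. $\mathrm{Ber}(a)$.

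Let $z_i=x_i$ if $e_i=1$, and let $z_i$ be a blank symbol $*$ otherwise. By (3), the $z_i$ are independent given $w$, with laws
$$\nu_i=k\,\delta_{w_i}+(a-k)\operatorname{Unif}(\mathcal L)+(1-a)\delta_*.$$
Their derivative in $a$ is $\dot\nu=\operatorname{Unif}(\mathcal L)-\delta_*$.

Put $\phi_t=1+\beta D(z_t,\zeta_t(z_{(t-m):(t-1)}))$ if $t\in[n]$ and $z_{(t-m):t}$ has no blank, and $\phi_t=1$ otherwise. The law of $w$ does not depend on $a$. By (4), the table has density
$$f_a=\int\prod_t\phi_t\prod_i\nu_i(dz_i)$$
given $w$. This is a polynomial in $a$, bounded below by $2^{-n}$. Let $I(a)$ be its Fisher information, and put $v_D=L^{-1}\sum_u\mathbb ED(u,\zeta)^2\le1$. In Steps 2–4 we prove
$$I(a)\le\frac{n\beta^2}L\Big(mv_Dk^{2m}+C\beta+\frac CL\Big).\tag{8}$$
In these steps, $C$ and the constants in $O(\cdot)$ depend only on $m$.

**Step 2: Localizing the likelihood derivative.** Indices outside $[1-m,n]$ are omitted. For each $i$, define
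$$F_i=\int\prod_{t=i-m}^{i+2m}\phi_t\prod_{|l-i|\le m}\nu_l(dz_l).$$
Let $\dot F_i$ be the same integral with $\dot\nu$ in place of $\nu_i$, and put $T_i=\dot F_i/F_i$.

The integral $F_i$ contains every factor $\phi_t$ that involves some $z_l$ with $|l-i|\le m$, and $T_i$ does not depend on these $z_l$. Integrating over them first shows that $f_a\,\mathbb E[T_i\mid w,\text{table}]$ is the integral defining $f_a$, with $\dot\nu$ in place of $\nu_i$. This has two consequences. First, $\mathbb ET_i=0$, because $\prod_t\phi_t$ integrates to one over the table and $\dot\nu$ has total mass zero. Second, $\partial_a\log f_a=\mathbb E[\sum_iT_i\mid w,\text{table}]$.

The variable $T_i$ depends on the pairs $(z_l,w_l)$ with $|l-i|\le2m$ and on rows $i-m,\dots,i+2m$. Given $(z,w)$ the rows are independent, and the law of row $t$ depends only on $z_{(t-m):t}$. So $T_i$ and $T_{i'}$ are independent when $|i-i'|>4m$. By Jensen's inequality,
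$$I(a)\le\sum_{|i-i'|\le4m}\mathbb E[T_iT_{i'}].\tag{9}$$

**Step 3: Linearizing $T_i$.** Let $\mathbb E_0$ denote expectation when $(z,w)$ keeps its law and the table is independent of it, with its original law. Let $\|\cdot\|_0$ be the corresponding $L^2$ norm.

Fix all $z_l$ with $l\ne i$, and write $\phi_t^v$ for $\phi_t$ at $z_i=v$. Let $\Phi$ be the product of the factors of $F_i$ with $t\notin[i,i+m]$. It does not depend on $z_i$. At $z_i=*$, the factors $\phi_i,\dots,\phi_{i+m}$ all equal one. Also $L^{-1}\sum_v\phi_i^v=1$, by (2). Integrating $z_i$ against $\dot\nu$ therefore gives
$$\frac1L\sum_{v\in\mathcal L}\Phi\,\phi_i^v\Big(\prod_{t=i+1}^{i+m}\phi_t^v-1\Big)=\frac1L\sum_{v\in\mathcal L}\sum_{t=i+1}^{i+m}(\phi_t^v-1)+\frac1L\sum_{v\in\mathcal L}r_v,\tag{10}$$
where $r_v$ is the difference of the $v$-th summands and $|r_v|\le C\beta^2$.

For $i<t\le i+m$, the variables $\phi_t^v-1$ depend on distinct entries of the table. Under $\mathbb E_0$ they are independent, centered and bounded by $\beta$. Hence, given all rows other than $i+1,\dots,i+m$, the $r_v$ are independent and centered. The two terms on the right of (10) thus have norms $O(\beta/\sqrt L)$ and $O(\beta^2/\sqrt L)$.

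Let $U_i$ be the integral of the first term over the other $z_l$ with $|l-i|\le m$. Since $1/F_i=1+O(\beta)$, Minkowski's inequality gives
$$\|U_i\|_0=O(\beta/\sqrt L),\qquad\|T_i-U_i\|_0=O(\beta^2/\sqrt L).$$
A product $T_iT_{i'}$ involves at most $6m+2$ rows, whose density relative to $\mathbb E_0$ is $1+O(\beta)$. So $\mathbb E[T_iT_{i'}]=\mathbb E_0[U_iU_{i'}]+O(\beta^3/L)$. When $|i-i'|>4m$, the variables $U_i$ and $U_{i'}$ use different rows and are centered given $w$, so $\mathbb E_0[U_iU_{i'}]=0$. Now (9) becomes
$$I(a)\le\mathbb E_0\Big(\sum_iU_i\Big)^2+O(n\beta^3/L).$$

**Step 4: The leading term.** By (2), integrating $D(z_t,\cdot)$ over the nonblank values of $z_t$ gives $kD(w_t,\cdot)$. Write $c_l$ for the token of a context $c$ at lag $l$. Then
$$\sum_iU_i=\beta k\sum_{t=1}^n\sum_{c\in\mathcal L^m}\Big(\sum_{j=1}^mp_{t,j}(c)\Big)D(w_t,\zeta_t(c)),\qquad p_{t,j}(c)=\frac1L\prod_{l\in[m]\setminus\{j\}}\nu_{t-l}(c_l).$$
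We have $\sum_{v\in\mathcal L}\nu_i(v)^2=k^2+(a^2-k^2)/L$. It follows that $\sum_cp_{t,j}(c)^2\le k^{2m-2}/L+C/L^2$. For $j\ne j'$ we have $\sum_cp_{t,j}(c)p_{t,j'}(c)\le L^{-2}$. Distinct entries are independent under $\mathbb E_0$, so
$$\mathbb E_0\Big(\sum_iU_i\Big)^2\le n\beta^2k^2v_D\Big(\frac{mk^{2m-2}}L+\frac C{L^2}\Big).$$
This proves (8).

**Step 5: From information to risk.** Since $|da/d\theta|\le L/((L-1)k)$, the Fisher information for $\theta$ is at most
$$J=\frac{L^2}{(L-1)^2}\cdot\frac{n\beta^2}{Lk^2}\Big(mv_Dk^{2m}+C\beta+\frac CL\Big).$$
We use the van Trees inequality [15] with a squared-cosine prior. If a smooth family on an interval of length $d$ has Fisher information at most $J$, then every estimator has maximal mean squared error at least $(J+4\pi^2/d^2)^{-1}$.

Apply this on $[\theta_0,\theta_0+d]\subset\Theta$. Projecting an estimator onto this interval does not increase its error and bounds that error by $d$. Therefore
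$$\mathcal R^2\ge\frac1{J+4\pi^2/d^2}-d^2\sup_{\theta\in[\theta_0,\theta_0+d]}\mathbb P(A<ns).\tag{11}$$

All submitted tokens lie in $\mathcal L$, so $A$ is the sum of the on-text scores. These scores are $m$-dependent, and by (2) each has mean $\beta k\kappa(k+(a-k)/L)^m$. Hence
$$\mathbb EA\ge n\beta\kappa k^{m+1},\qquad\operatorname{Var}A\le(2m+1)n/4\le mn.\tag{12}$$

*Part (a).* For a constant $T\ge1$, set
$$s'=\max\{s,T/\sqrt n\},\qquad\beta=\frac{2s'}{\kappa k^{m+1}},\qquad d=\min\Big\{\theta_+-\theta_0,\ \frac1{s'}\sqrt{\frac Ln}\Big\}.$$
Recall that $k\ge2\theta_0-1>0$. Provided $\beta\le1/2$, we have $J\le C_1/d^2$, with $C_1$ depending only on $m$, $\theta_0$ and $\kappa$. By (12) and Chebyshev's inequality, $\mathbb P(A<ns)\le m/T^2$.

Choose $T^2=2m(C_1+4\pi^2)$, and then choose $n_0$ and $s_0$ so that $\beta\le1/2$. By (11), $\mathcal R^2\ge d^2/(2C_1+8\pi^2)$. Finally, $d\ge\min\{\theta_+-\theta_0,\ 1/T,\ \sqrt{L/n}/s\}$.

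*Part (b).* Put $\sigma_V^2=\gamma(1-\gamma)V/(V-1)$. From (7),
$$\kappa=\tanh(\delta/2)\,\sigma_V^2,\qquad v_D=\tanh^2(\delta/2)\,\sigma_V^2\,\frac L{L-1}.$$
As $V\ge L\to\infty$, we get $\kappa^2/v_D\to\gamma(1-\gamma)$ and $k\to\theta_0$. Fix $\epsilon>0$ and take $\beta=(1+\epsilon)s/(\kappa k^{m+1})$, which tends to zero. Then
$$J=(1+o(1))\frac{(1+\epsilon)^2\,mns^2}{\theta_0^4\,\gamma(1-\gamma)L}\to\infty,\qquad\mathbb P(A<ns)\le\frac m{\epsilon^2ns^2}\to0.$$
With $d=T/\sqrt J$ for fixed $T$, (11) gives $\liminf J\mathcal R^2\ge(1+4\pi^2/T^2)^{-1}$. Let $T\to\infty$, $\epsilon\to0$ and $\theta_0\to\theta_+$. ∎

### A.5 Proof of Results in Section 4.3

**Assumption 4.3 for the green-red list.** Fix $u$ with $0<P(u)\le1-\Delta$. Let $Z_1$ and $Z_0$ have the law of $\sum_{v\ne u}P(v)e^{\delta\mathbf 1\{v\in G\}}$ given $u\in G$ and given $u\notin G$, respectively. In the first case one fewer of the other tokens is green, so we can couple them with $Z_1\le Z_0$. Since $Z_0\ge\Delta$ and $e^\delta P(u)+Z_0\le e^\delta$, the ratio of the probabilities of selecting $u$ satisfies
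$$\frac{e^\delta(P(u)+Z_0)}{e^\delta P(u)+Z_1}\ge1+\frac{(e^\delta-1)Z_0}{e^\delta P(u)+Z_0}\ge1+(1-e^{-\delta})\Delta.$$
Given that $u$ is selected, the odds that it is green thus exceed $\gamma/(1-\gamma)$ by at least this factor.

**Proof of Theorem 4.4.** Put $q_t=\mathbb E[h(x_t,\zeta_t^\star)\mid\mathcal H]$ and $q_t'=\mathbb E[h(y_t,\zeta_t^\star)\mid\mathcal H]$. Let
$$\Pi_t=\prod_{j=1}^{r-1}q_{t-jm}\in[b^{r-1},1],\qquad S=\sum_{t=\ell}^n\Pi_t.$$
The factors of $\Psi_t(z)$ use different rows, and their contexts tile the positions $t-\ell,\dots,t-1$. If $z$ differs from the draft, some factor therefore has an unused entry. By Lemma A.1,
$$\mathbb E[\Psi_t(z)\mid\mathcal H,\eta]=\mathbf 1\{z=x_{(t-\ell):(t-1)}\}\,X_t,\qquad X_t=\Pi_t\big(\eta_tq_t+(1-\eta_t)q_t'\big).$$
So $A^{(r)}$ and $B^{(r)}$ have conditional means $\sum_tX_t\eta_{t-\ell}$ and $\sum_tX_t$.

By Assumption 4.3, $B_*:=\mathbb E[B^{(r)}\mid\mathcal H]\ge bS\ge b^rn/2$. Moreover,
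$$\big|\mathbb E[A^{(r)}-\theta B^{(r)}\mid\mathcal H]\big|=\Big|\sum_t\Pi_t(q_t-q_t')\operatorname{Cov}(\eta_t,\eta_{t-\ell})\Big|\le\alpha(\ell)S.$$

We next bound the variances. Given $(\mathcal H,\eta)$, the $t$-th summand of either statistic is bounded by $V^\ell$, and summands at distance at least $\ell$ are independent. Given $\mathcal H$, the $t$-th summand of either conditional mean is a function of $(\eta_{t-\ell},\eta_t)$ bounded by $\Pi_t$. We apply the inequality $|\operatorname{Cov}(X,Y)|\le4\alpha(\ell)\|X\|_\infty\|Y\|_\infty$, valid for functions of blocks of $\eta$ at distance at least $\ell$ [17], to the pairs with $|t-t'|\ge2\ell$. By the law of total variance, both statistics have variance at most
$$2\ell nV^{2\ell}+4\ell n+4\alpha(\ell)S^2$$
given $\mathcal H$.

Lemma A.2 gives $B_*|\widehat\theta_r-\theta|\le|A^{(r)}-\theta B^{(r)}|+|B^{(r)}-B_*|$. Taking conditional expectations and dividing by $B_*$ proves the bound. For $r=\lceil\sqrt{\log n}\rceil$ we have $V^\ell b^{-r}\sqrt\ell=n^{o(1)}$, which gives consistency. ∎

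**Proof of Theorem 4.5.** Condition on $\mathcal H$ throughout. By Lemma A.1, $\mathbb EB(v,u)=S_vK(v,u)$, where
$$S_v=\sum_{t:\,x_{t-m}=v}\mathbb E[h(w_t,\zeta_t^\star)]\prod_{j=1}^{m-1}K(x_{t-j},x_{t-j})\ge2^{1-m}bn\pi_v.$$
The summands of $B(v,u)$ are $m$-dependent, and for each $t$ their squares sum over $u$ to at most one. So $\sum_u\operatorname{Var}B(v,u)\le(2m+1)n$. The error $E_v=\|B(v,\cdot)-S_vK(v,\cdot)\|_1$ thus has mean at most $\sqrt{(2m+1)Vn}$.

By the choice of $\widehat K$, we have $\|\widehat S_v\widehat K(v,\cdot)-S_vK(v,\cdot)\|_1\le2E_v$. Summing the coordinates gives $|\widehat S_v-S_v|\le2E_v$, and hence $S_v\|\widehat K(v,\cdot)-K(v,\cdot)\|_1\le4E_v$. Therefore
$$\mathbb E\sum_v\pi_v\|\widehat K(v,\cdot)-K(v,\cdot)\|_1\le\frac{CV^{3/2}}{b\sqrt n}.\tag{13}$$

For any vector $f$, looking at its largest coordinate in absolute value shows that $\|\widehat Kf\|_\infty\ge\mu\|f\|_\infty$. So $\widehat K$ is invertible, and $\widehat f=\widehat K^{-1}\operatorname{diag}\widehat K$ satisfies $\|\widehat f\|_\infty\le1/\mu$. Now write
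$$\widehat\theta_K-\theta=(\widehat\pi-\pi K)\widehat f+\pi(K-\widehat K)\widehat f+\pi(\operatorname{diag}\widehat K-\operatorname{diag}K).$$
The $w_t$ are conditionally independent, so $\mathbb E\|\widehat\pi-\pi K\|_1\le\sqrt{V/n}$. This bounds the first term, and (13) bounds the other two. ∎

### A.6 Proof of Theorem 4.6

A probe $(t,v)$ contributes $(\mathbf 1\{v=w_{t-m}\}-\theta)\,h(w_t,\zeta(c_t^{m,v}))$ to $A_m-\theta B_m$. We split the probes into three groups.

*Probes with an unused entry.* Suppose that $n_c$ of these have context $c$. Given the prompt, draft and edits, they contribute a centered variable with values in an interval of length at most $n_c$. By Lemma A.1, these variables are independent across $c$. If a stem occurs $n'$ times, its contexts satisfy $n_c\le n'$ and $\sum n_c\le Ln'$. Hence $\sum_cn_c^2\le LN$, and the group contributes an $LN/4$-sub-Gaussian variable.

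*Genuine probes.* Condition on the prompt, draft and table. For $i=n,\dots,1$, consider the event that:

- the tokens $x_{i-1},\dots,x_{i-m+1}$ are copied in consecutive steps;
- some token was written before these steps, the last such token being $u$;
- $x_{i-m}$ belongs to the list determined by $(x_{(i-m+1):(i-1)},u)$.

This event is decided once the editor has passed $x_{i-m+1}$. A further step follows, because $x_{i-m}$ remains. Let $\eta_i'$ indicate that this step is a copy. Put $\Gamma_i=(\eta_i'-\theta)h(u,\zeta_i^\star)$ on the event, and $\Gamma_i=0$ off it.

Then $\Gamma_n,\dots,\Gamma_1$ are martingale differences with conditional range at most one, so their sum is $n/4$-sub-Gaussian. The indices $i$ at which the event holds correspond one-to-one to the genuine probes, except for at most one index whose stem begins the submitted text. A genuine probe contributes exactly $\Gamma_i$, unless it is an accidental match of the second kind. In that case the difference is at most one.

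*The remaining probes* are the accidental matches of the first kind. Each contributes at most one in absolute value.

A union bound over the two sub-Gaussian sums shows that, with probability at least $1-\rho$,
$$|A_m-\theta B_m|\le(\sqrt n+\sqrt{LN})\sqrt{\tfrac12\log(4/\rho)}+R+1.$$
Lemma A.2 completes the proof. ∎
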